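# A SHORT PROOF OF AN ERROR ESTIMATE FOR SPHERICAL ZONAL TRANSLATION NETWORK OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimate of Sheng, Wang and Zhou for their zonal translation network operators in $L^p(S^q)$, $1\le p\le\infty$, is derived from the Funk–Hecke formula and Hölder's inequality. As in their theorem, the activation function lies in the weighted $L^p$ space and has nonzero Legendre coefficients, and the quadrature rule is nonnegative and exact in degree $2N$. The proof also shows that their upper bound tends to infinity with $N$ for every nonzero function. A sharper bound for the same operators, which does tend to zero in suitable cases, is added as a complement.

*2020 Mathematics Subject Classification:* 41A25, 41A36.

*Key words and phrases:* Zonal networks, spherical harmonics, positive quadrature, degree of approximation.

## 1. Introduction

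Approximation on the unit sphere $S^q\subset R^{q+1}$, $q\ge1$, by zonal networks

$$x\mapsto\sum_{\xi\in\mathcal C}c_\xi\,\phi(x\cdot\xi),\qquad \mathcal C\subset S^q\ \text{finite},$$

has been studied since the work of H. N. Mhaskar, F. J. Narcowich and J. D. Ward (see [1]). Their method is to write a spherical polynomial as a convolution with $\phi$ and to discretize the convolution by the positive quadrature formulas of [2]. Later constructions based on quadrature were given by Z. Chen and F. Cao (see [3]) and by H. N. Mhaskar (see [4]).

B. Sheng, J. Wang and S. Zhou (see [5]) combined this method with de la Vallée Poussin means and Riesz means to define linear operators $M_{N,\phi}$. Their main result, Theorem 2.2 in Section 4 of [5], bounds $M_{N,\phi}f-f$ by the best approximations of $f$ and $\phi$. Its proof uses an estimate of H. Berens and L. Li [6], the boundedness of Jacobi–Riesz means and a $K$-functional inequality from [7], a Bernstein inequality for the Jacobi operator, and the Marcinkiewicz–Zygmund inequalities of [2].

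We shall prove that theorem, as Theorem 4.1 below, with none of these tools. The discretization is handled by the idea of [1]. The additional observation is that the last term of the constant $\alpha_N^{\phi,q}$ in the theorem already controls the rest of the error. This is why the proof is short, and it also shows that the bound of [5] cannot imply convergence. The proof is complete at the end of Section 4. Section 5, which is not needed for it, gives a bound from which convergence can be deduced.

Let $\mu_q$ be the surface measure on $S^q$, let $\omega_q=\mu_q(S^q)$ (with $\omega_0=2$), and let $W_q(t)=(1-t^2)^{q/2-1}$. For $1\le p\le\infty$ the norms of $L^p(S^q)=L^p(\mu_q)$ and $L^p_{W_q}=L^p([-1,1],W_q\,dt)$ are written $\|\cdot\|_{p,S^q}$ and $\|\cdot\|_{p,W_q}$. The distances, in these norms, to the polynomials of degree at most $k$ are $E_k(f)_{p,S^q}$ and $E_k(\phi)_{p,W_q}$. Functions may be real or complex.

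Throughout, $1/p+1/p'=1$, $N\ge1$ is an integer, and $b\ge1$ is the order of the Riesz means; this includes all the orders used in [5]. The letter $C$ denotes positive constants depending only on $q$ and $b$.

## 2. Some Facts on Spherical Harmonics

It is convenient to work with the probability measures

$$d\sigma=\frac{d\mu_q}{\omega_q},\qquad d\nu=\frac{\omega_{q-1}}{\omega_q}W_q(t)\,dt .$$

The symbols $\|\cdot\|_p$ and $E_k(\cdot)$, with no further subscript, refer to $\sigma$ on the sphere and to $\nu$ on the interval. For each $x\in S^q$, the map $y\mapsto x\cdot y$ carries $\sigma$ to $\nu$. Hence $y\mapsto h(x\cdot y)$ has norm $\|h\|_p$. We put

$$(h*g)(x)=\int_{S^q}h(x\cdot y)g(y)\,d\sigma(y).$$

The following facts are classical (see [8], [9]). Let $H_l$ be the space of spherical harmonics of degree $l$, and let $\Pi_n=H_0\oplus\dots\oplus H_n$. The dimensions $d_l=\dim H_l$ are nondecreasing in $l$. Let $p_l$ be the orthogonal polynomial of degree $l$ for $\nu$ with $p_l(1)=1$. Then $|p_l|\le1$ on $[-1,1]$, and the projection onto $H_l$ is $Y_lf=d_l\,p_l*f$. For $\phi\in L^1(\nu)$ the Funk–Hecke formula reads

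$$\phi*Y=\frac{\hat\phi(l)}{d_l}\,Y\quad(Y\in H_l),\qquad\text{where}\quad \hat\phi(l)=d_l\int_{-1}^1\phi\,p_l\,d\nu. \tag{2.1}$$

Hölder's inequality gives

$$\|Y_lf\|_p\le\|Y_lf\|_\infty\le d_l\|p_l\|_{p'}\|f\|_p\le d_l\|f\|_p. \tag{2.2}$$

Since $p_N$ is orthogonal to the polynomials of lower degree, it also gives

$$|\hat\phi(N)|\le d_N\|p_N\|_{p'}E_{N-1}(\phi). \tag{2.3}$$

## 3. The Summation Factors and the Quadrature Error

The de la Vallée Poussin means and the Riesz means used in [5] are

$$V_Nf=\sum_{l=0}^Nv_lY_lf,\qquad R_N\phi=\sum_{l=0}^N\rho_l^b\,\hat\phi(l)\,p_l,$$

where

$$v_l=\frac{N!\,\Gamma(N+q)}{(N-l)!\,\Gamma(N+q+l)}=\prod_{j=1}^l\frac{N+1-j}{N+q-1+j},$$

$$\rho_l=1-\frac{l(l+q-1)}{(N+1)(N+q)}=\frac{(N+1-l)(N+q+l)}{(N+1)(N+q)}.$$

Both sequences decrease from $v_0=\rho_0=1$ and are positive for $l\le N$.

**Lemma 3.1.** *We have $\sum_{l=0}^Nv_l\rho_l^{-b}\le2\rho_N^{-b}$.*

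*Proof.* For $l\ge1$, keeping only the last factor of the product gives $v_l\le(N+1-l)/(N+1)\le\rho_l$. Thus every term of the sum is at most $\rho_N^{1-b}$, and $(N+1)\rho_N=(2N+q)/(N+q)\le2$. ∎

From now on, $\mathcal C\subset S^q$ is a finite set with weights satisfying

$$a_\xi\ge0,\qquad\sum_{\xi\in\mathcal C}a_\xi Q(\xi)=\int_{S^q}Q\,d\sigma\quad(Q\in\Pi_{2N}). \tag{3.1}$$

In particular $\sum a_\xi=1$. In [5] the mesh norm $\delta_{\mathcal C}$ is assumed to satisfy $N_q\le2N\le\alpha_q\delta_{\mathcal C}^{-1}$, with the constants $N_q,\alpha_q$ of [2], and $M_{N,\phi}$ is defined using the weights with property (3.1) that [2] then supplies. We allow any weights with this property, so the setting of [5] is included.

The next lemma is the discretization device of [1], in the form we need.

**Lemma 3.2.** *If $\phi\in L^p_{W_q}$ and $g\in\Pi_N$, then the function*

$$e(x)=\sum_{\xi\in\mathcal C}a_\xi g(\xi)\phi(x\cdot\xi)-(\phi*g)(x)$$

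*satisfies $\|e\|_p\le2E_N(\phi)\|g\|_\infty$.*

*Proof.* Let $P$ be a polynomial of degree at most $N$. For fixed $x$, the function $y\mapsto g(y)P(x\cdot y)$ lies in $\Pi_{2N}$. By (3.1), $e$ is therefore unchanged when $\phi$ is replaced by $\phi-P$. After this replacement the sum has norm at most $\|g\|_\infty\|\phi-P\|_p$, and the convolution is bounded pointwise by $\|g\|_\infty\|\phi-P\|_1\le\|g\|_\infty\|\phi-P\|_p$. Take the infimum over $P$. ∎

## 4. The Zonal Translation Operators and Their Degree of Approximation

Suppose that $\hat\phi(l)\ne0$ for $0\le l\le N$. The operator of [5] is

$$M_{N,\phi}f(x)=\sum_{l=0}^N\frac{d_l}{\widehat{R_N\phi}(l)}\sum_{\xi\in\mathcal C}a_\xi\,\phi(x\cdot\xi)\,Y_l(V_Nf)(\xi).$$

Since $\widehat{R_N\phi}(l)=\rho_l^b\hat\phi(l)$, this can be written as

$$M_{N,\phi}f(x)=\sum_{\xi\in\mathcal C}a_\xi g(\xi)\phi(x\cdot\xi),\qquad g=\sum_{l=0}^N\frac{d_lv_l}{\rho_l^b\hat\phi(l)}\,Y_lf. \tag{4.1}$$

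The constant appearing in [5] and its normalized form are

$$\alpha_N^{\phi,q}=\sum_{l=0}^N\frac{d_l^2\,\omega_q^{-1/p}\|p_l\|_{p',W_q}}{\rho_l^b|\hat\phi(l)|},\qquad A=\sum_{l=0}^N\frac{d_l^2\|p_l\|_{p'}}{\rho_l^b|\hat\phi(l)|}.$$

By the definition of $\nu$,

$$\alpha_N^{\phi,q}\,\omega_{q-1}E_k(\phi)_{p,W_q}=\omega_q^{1/p'}A\,E_k(\phi). \tag{4.2}$$

**Theorem 4.1.** *Let $1\le p\le\infty$, $f\in L^p(S^q)$ and $\phi\in L^p_{W_q}$. Assume that $\hat\phi(l)\ne0$ for $0\le l\le N$ and that (3.1) holds. Then*

$$\|M_{N,\phi}f-f\|_{p,S^q}\le C\Bigg(\frac1N\sum_{k=0}^{[\sqrt N]}(k+1)E_k(f)_{p,S^q}+\frac{\alpha_N^{\phi,q}\omega_{q-1}\|f\|_{p,S^q}}{N^2}\sum_{k=1}^{N+1}kE_k(\phi)_{p,W_q}\Bigg). \tag{4.3}$$

*For $N\ge2$ the first sum may be omitted, and the constant may be taken to be $20\,\omega_q^{-1/p'}$.*

*Proof.* Let $g$ be as in (4.1). By (2.1),

$$\phi*g=Tf,\qquad\text{where}\quad Tf=\sum_{l=0}^Nv_l\rho_l^{-b}\,Y_lf.$$

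By (2.2) and $v_l\le1$ we have $\|g\|_\infty\le A\|f\|_p$, so Lemma 3.2 yields

$$\|M_{N,\phi}f-Tf\|_p\le2AE_N(\phi)\|f\|_p. \tag{4.4}$$

By (2.2), Lemma 3.1 and $d_l\le d_N$,

$$\|Tf-f\|_p\le(2d_N\rho_N^{-b}+1)\|f\|_p\le3d_N\rho_N^{-b}\|f\|_p. \tag{4.5}$$

Inserting (2.3) into the term $l=N$ of $A$ gives

$$d_N\rho_N^{-b}\le AE_{N-1}(\phi). \tag{4.6}$$

Together, these three inequalities show that

$$\|M_{N,\phi}f-f\|_p\le5AE_{N-1}(\phi)\|f\|_p.$$

If $N\ge2$, then $\sum_{k=1}^{N-1}k\ge N^2/4$. As $E_k(\phi)$ is nonincreasing, it follows that

$$E_{N-1}(\phi)\le\frac4{N^2}\sum_{k=1}^{N-1}kE_k(\phi). \tag{4.7}$$

In view of (4.2), this proves the assertions for $N\ge2$.

If $N=1$, we use the fact that $T$ fixes constants. Applying (4.5) to $f$ minus a constant gives $\|Tf-f\|_p\le CE_0(f)$. Adding (4.4) and using (4.2), we obtain (4.3). ∎

**Remark 4.2.** We have $d_N\rho_N^{-b}\ge((N+1)/2)^b$. By (4.2), (4.6) and (4.7), for $N\ge2$ the second term in the parentheses in (4.3) is therefore at least

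$$\tfrac14\,\omega_q^{1/p'}\Big(\frac{N+1}2\Big)^b\|f\|_{p,S^q}.$$

So the right side of (4.3) tends to infinity for every $f\ne0$ and every $\phi$ admitted in [5].

## 5. A Sharper Estimate

To obtain a bound that can tend to zero, we keep the factors $v_l$ in the estimate of $g$ and improve (4.5). With $V_N$ in place of $T$, the following lemma is due to Berens and Li [6]. We prove it from Markov's inequality, $\max_{[-1,1]}|P'|\le n^2\max_{[-1,1]}|P|$ for $\deg P\le n$, and Bernstein's classical dyadic decomposition.

**Lemma 5.1.** *For $1\le p\le\infty$ and $f\in L^p(S^q)$,*

$$\|Tf-f\|_p\le\frac CN\sum_{k=0}^{[\sqrt N]}(k+1)E_k(f).$$

*Proof.* Let $S_tf(x)$ be the mean of $f$ over $\{y\in S^q:x\cdot y=t\}$. The operator $S_t$ is a contraction of $L^p$ and acts on $H_l$ as multiplication by $p_l(t)$ (see [9]). Let $K(t)=c(1+t)^N$, with $\int K\,d\nu=1$. Rodrigues' formula and the beta integral show that $\int Kp_l\,d\nu$ equals $v_l$ for $l\le N$ and $0$ for $l>N$. Hence $V_Nf=\int K(t)S_tf\,d\nu(t)$, and $V_N$ is a contraction.

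Let $Q\in\Pi_n$ with $1\le n\le N$. Then $S_tQ=\sum_lp_l(t)Y_lQ$ is a polynomial in $t$ of degree at most $n$. Composing it with linear functionals of norm one and applying Markov's inequality, we get $\|\frac d{dt}S_tQ\|_p\le n^2\|Q\|_p$ on $[-1,1]$. In particular $\|S_tQ-Q\|_p\le n^2(1-t)\|Q\|_p$.

Put $u_l=1-\rho_l$ and $D=\sum_{l=0}^Nu_lY_l$. Since $\int K(t)(1-t)\,d\nu=1-v_1\le q/N$ and $p_l'(1)=l(l+q-1)/q$, we obtain

$$\|V_NQ-Q\|_p\le\frac{qn^2}N\|Q\|_p,\qquad\|DQ\|_p\le\frac{qn^2}{N^2}\|Q\|_p. \tag{5.1}$$

Next let $J=[q+b]+2$. By Taylor's formula,

$$(1-u)^{-b}=1+\sum_{j=1}^{J-1}c_ju^j+r(u),\qquad|r(u)|\le Cu^J(1-u)^{-b}\quad(0\le u<1).$$

Consequently

$$T=V_N+\sum_{j=1}^{J-1}c_jD^jV_N+Z,\qquad Z=\sum_{l=0}^Nv_l\,r(u_l)\,Y_l.$$

Applying $1-s\le e^{-s}$ to each factor of $v_l$ gives

$$v_l\le\exp\Big(-\sum_{j=1}^l\frac{q-2+2j}{2N+q}\Big)=\exp\Big(-\frac{l(l+q-1)}{2N+q}\Big)\le e^{-Nu_l/2}. \tag{5.2}$$

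Thus $v_lu_l^J\le CN^{-J}$. Also $\rho_l\ge1/(N+1)$ and $\sum_{l\le N}d_l\le CN^q$, so (2.2) gives

$$\|Zf\|_p\le CN^{q+b-J}\|f\|_p\le CN^{-1}\|f\|_p.$$

Combining this with (5.1), we find

$$\|Tf\|_p\le C\|f\|_p,\qquad\|TQ-Q\|_p\le\frac{Cn^2}N\|Q\|_p. \tag{5.3}$$

Finally, choose $m$ with $2^m\le\sqrt N<2^{m+1}$. Let $Q_j$ be a best approximant to $f$ from $\Pi_{2^j-1}$, and put $e_j=\|f-Q_j\|_p$. Write

$$f=Q_0+\sum_{j=1}^m(Q_j-Q_{j-1})+(f-Q_m).$$

Since $TQ_0=Q_0$ and $N<4^{m+1}$, (5.3) yields

$$\|Tf-f\|_p\le\frac CN\sum_{j=1}^m4^je_{j-1}+Ce_m\le\frac CN\sum_{j=0}^m4^je_j.$$

The lemma follows, because $e_0=E_0(f)$ and $4^je_j\le4\sum_{2^{j-1}\le k<2^j}(k+1)E_k(f)$ for $j\ge1$. ∎

**Theorem 5.2.** *Under the assumptions of Theorem 4.1,*

$$\|M_{N,\phi}f-f\|_p\le\frac CN\sum_{k=0}^{[\sqrt N]}(k+1)E_k(f)+2E_N(\phi)\|f\|_p\sum_{l=0}^N\frac{v_l\,d_l^2\|p_l\|_{p'}}{\rho_l^b|\hat\phi(l)|}. \tag{5.4}$$

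*Proof.* By (2.2), $\|g\|_\infty$ is at most $\|f\|_p$ times the last sum. Apply Lemma 3.2 to $M_{N,\phi}f-Tf$ and Lemma 5.1 to $Tf-f$. ∎

Since $v_l\le1$ and $E_N(\phi)\le2N^{-2}\sum_{k=1}^NkE_k(\phi)$, the estimate (5.4) again implies (4.3).

**Example 5.3.** Let $\phi=\sum_{l\ge0}s^lp_l$ with $0<s<1$. Then $\hat\phi(l)=s^l$ and $E_N(\phi)\le s^N/(1-s)$. The second term of (5.4) is at most

$$\frac{C}{1-s}\,N^{2q-1+b}\,\|f\|_p\max_{0\le l\le N}v_ls^{N-l}.$$

The maximum decays geometrically in $N$, as one sees by using $s^{N-l}\le s^{N/2}$ for $l\le N/2$ and (5.2) for $l>N/2$. Hence, for any sequence of rules satisfying (3.1), $M_{N,\phi}f\to f$ in $L^p(S^q)$ if $p<\infty$, and uniformly if $f$ is continuous.
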